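\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\RB{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\CC{\mathcal{C}}
\def\AC{\mathcal{A}}

\begin{document}

\title{A short proof of existence and uniqueness for the Skorohod problem of singular mean-field control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hu, \O ksendal and Sulem on mean-field equations reflected between two barriers that depend on the solution. The coefficients and the mean-field operator are Lipschitz. The barriers are strictly ordered, continuous in time and Lipschitz in the solution, with leading constant $\kappa$. The original condition $\kappa<1/4$ is relaxed to $\kappa<1/2$, which is sharp. We also show that the sufficient maximum principle for games in their 2014 preprint needs an extra term in the adjoint equation, and we prove a corrected version under concavity and integrability assumptions.
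\end{abstract}

\section{Introduction}

A manager wants to keep a randomly fluctuating stock inside a band. She restocks at the lower edge, harvests at the upper edge and otherwise waits. If the band is fixed in advance, this rule determines her actions. But the band may itself move with the stock, with its mean and with her earlier interventions. Does the rule still define one and only one strategy?

Hu, \O ksendal \& Sulem (2014) \cite{HOS} are led to this question by the optimality conditions of \emph{singular mean-field control}. Their Theorem 4.1 gives a positive answer when the barriers react to the state and the control with a Lipschitz constant $\kappa<1/4$. This is the theorem we reprove. The other two general results proved in detail there are maximum principles (Theorems 3.2 and 5.1). These do not hold as printed, as we show in Section 4. All numbers refer to the June 2014 preprint, and we make no claim about the journal version.

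The only proof of the theorem known to us is the one in \cite{HOS}. It rests on the two-sided reflection map of Burdzy, Kang \& Ramanan (2009) \cite{BKR}. That map is obtained by introducing an extended Skorohod problem, verifying a max--min formula for step functions, passing to the limit by a closure theorem, and then proving bounded variation. In \cite{HOS} a Lipschitz bound is read off from the formula, a contraction is found on a short time interval, and the procedure is restarted.

We keep the fixed point map of \cite{HOS}, but need none of these steps. The point is that \emph{two strictly ordered continuous barriers are locally separated by a constant, so that locally only one of them acts}. The reflection term is therefore made of finitely many running maxima and minima, and its bounded variation is evident. A comparison of a few lines shows that it is $1$-Lipschitz in the barriers, and a single estimate then gives a contraction on the whole time interval. The only outside tools are Doob's inequality, the It\^o isometry and Banach's fixed point theorem. The argument works for every $\kappa<1/2$.

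The ingredients have a long history. The running maximum is due to Skorohod (1961) \cite{S}, and piecing together one-sided reflections is a familiar device. Lemma \ref{lem} is known as a statement: it describes the play operator of Krasnosel'skii \& Pokrovskii (1989) \cite{KP}, and for the sharp Lipschitz bound see S\l omi\'nski \& Wojciechowski (2010) \cite{SW} and \cite[Section 2]{FS}. Our comparison is the usual uniqueness argument \cite[Proposition 2.8]{BKR}, run at a positive level. The weighted norm is that of Bielecki (1956) \cite{B}. A similar smallness condition appears for state-dependent sweeping processes in Kunze \& Monteiro Marques (1998) \cite{KM}. Our contribution is the short route to the theorem and the sharp range of $\kappa$.

The plan is as follows. Section 2 describes two examples. In Section 3 we state the Skorohod problem and give the complete proof. Section 4, which is independent of the rest, treats the maximum principle for games. In Section 5 we return to the examples and use them to test the hypotheses.

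\section{Two motivating examples}

Throughout, $B$ is a Brownian motion on a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},P)$ with the usual conditions, $T>0$ and $x_0\in\RB$.

\subsection{Harvesting inside a moving band}

Let $\xi(t)$ be the net amount added to a stock up to time $t$. For constants $b_0,\sigma_0$, suppose that
\begin{equation}\label{ex1}
dX(t)=b_0E[X(t)]\,dt+\sigma_0X(t)\,dB(t)+d\xi(t),\qquad X(0^-)=x_0 .
\end{equation}
The stock is to be kept between
\begin{equation}\label{ex1b}
l(t)=\gamma t+\kappa\,(X(t)+\xi(t))\qquad\text{and}\qquad r(t)=l(t)+1,
\end{equation}
where $\gamma,\kappa\ge0$. Each intervention moves the band in the same direction as the stock. We ask how large $\kappa$ may be. See Section 5.1.

\subsection{Quadratic mean-field growth}

Let $Y(t)=(E[X(t)])^2$ and consider
\begin{equation}\label{ex2}
dX(t)=Y(t)\,dt+d\xi(t),\quad X(0^-)=1,\qquad l(t)=\int_0^tY(s)\,ds,\quad r(t)=l(t)+2 .
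\end{equation}
Here the mean-field operator is smooth but not Lipschitz. See Section 5.2.

\section{The mean-field Skorohod problem}

\subsection{Problem statement}

Put $\CC=C([0,T],\RB)$ and $|\varphi|_t=\sup_{0\le s\le t}|\varphi(s)|$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$. For two objects indexed by $1$ and $2$, the symbol $\Delta$ denotes their difference. As in \cite{HOS}, $\BB$ is the Banach space of pairs $(X,\xi)$ of continuous adapted processes on $[0,T]$ with $|X|_T,|\xi|_T\in L^2(P)$.

We are given coefficients $b,\sigma:[0,T]\times\RB^3\times\Omega\to\RB$, an operator $F:L^2(P)\to\RB$ and barriers $l,r:[0,T]\times\CC^3\to\RB$. The one-sided case $r\equiv+\infty$ is allowed, with the convention $\Delta r=0$. For $(X,\xi)\in\BB$ write
\[
Y(t)=F(X(t)),\qquad l(t)=l(t,X,Y,\xi),\qquad r(t)=r(t,X,Y,\xi),
\]
\[
\psi(t)=x_0+\int_0^tb(s,X(s),Y(s),\xi(s))\,ds+\int_0^t\sigma(s,X(s),Y(s),\xi(s))\,dB(s).
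\]
We call $(X,\xi)$ a \emph{solution} if, almost surely,
\begin{equation}\label{SP}
\begin{cases}
X=\psi+\xi\quad\text{and}\quad l\le X\le r\quad\text{on }[0,T],\\
\xi(t)=\mu^+([0,t])-\mu^-([0,t])\quad\text{for finite positive measures }\mu^\pm,\\
\mu^+\text{ is carried by }\{t:X(t)=l(t)\}\text{ and }\mu^-\text{ by }\{t:X(t)=r(t)\}.
\end{cases}
\end{equation}
An atom at $0$ represents an initial push into the band. This is problem (4.9)--(4.10) of \cite{HOS} with $\lambda=1$, as in their theorem. The two boundary conditions are both written there with $d\xi$. We give them the meaning of \cite[Definition 2.1]{BKR}, on which the proof in \cite{HOS} is based.

The following standing assumptions are used in that proof without being listed.
\begin{itemize}
\item[(S1)] $F$ is Lipschitz, with constant $L_F$.
\item[(S2)] For fixed paths, $l$ and $r$ are continuous in $t$.
\item[(S3)] $b$ and $\sigma$ are progressively measurable, and
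\[
E\Big[\Big(\int_0^T|b(t,0,0,0)|\,dt\Big)^2+\int_0^T\sigma(t,0,0,0)^2\,dt\Big]<\infty .
\]
\end{itemize}
There, as here, (S1) serves to bound $\Delta Y$ by $\Delta X$, while (S2) and (S3) make the fixed point map take values in $\BB$. The theorem is false if (S1) is replaced by Fr\'echet differentiability (Section 5.2). It is also false without (S2), since a band that jumps need not contain any continuous path.

\subsection{Reflection between two given barriers}

Let $a\in\CC$, and let $c\in\CC$ or $c\equiv+\infty$. We say that $\eta\in\CC$ \emph{solves} $S(a,c)$ if $a\le\eta\le c$ and $\eta(t)=\mu^+([0,t])-\mu^-([0,t])$, where $\mu^+$ and $\mu^-$ are finite positive measures carried by $\{\eta=a\}$ and $\{\eta=c\}$, respectively.

\begin{lemma}\label{lem}
If $a<c$ on $[0,T]$, then $S(a,c)$ has a unique solution $\Gamma(a,c)$. For two such pairs, the solutions $\eta_i=\Gamma(a_i,c_i)$ satisfy
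\begin{equation}\label{lip}
|\Delta\eta|_t\le\max\{|\Delta a|_t,|\Delta c|_t\},\qquad 0\le t\le T.
\end{equation}
\end{lemma}

\dproof
\emph{Existence.} Choose $0=t_0<\dots<t_n=T$ so that the oscillation of $a$ on each $[t_k,t_{k+1}]$ is at most $\min(c-a)$. The maximum $z_k$ of $a$ on this interval then satisfies $a\le z_k\le c$ there. Starting from $v_0=0$, define successively, for $t\in[t_k,t_{k+1}]$,
\[
\eta(t)=\begin{cases}
v_k\vee\max_{[t_k,t]}a&\text{if }v_k\le z_k,\\
v_k\wedge\min_{[t_k,t]}c&\text{if }v_k>z_k,
\end{cases}
\qquad v_{k+1}=\eta(t_{k+1}).
\]
In the first case $a\le\eta\le z_k\le c$, and $\eta$ is nondecreasing and locally constant on $\{\eta>a\}$. In the second case $a\le z_k\le\eta\le c$, and $\eta$ is nonincreasing and locally constant on $\{\eta<c\}$. The pieces join continuously, because $a(t_k)\le v_k\le c(t_k)$ for $k\ge1$. Finally, $\eta(0)=a(0)$ if $\eta(0)>0$, and $\eta(0)=c(0)$ if $\eta(0)<0$. So $\eta$ solves $S(a,c)$.

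\emph{Comparison.} Let $\eta_i$ be any solution of $S(a_i,c_i)$, and let $\delta$ be the right side of \eqref{lip}. Suppose that $e=\eta_1-\eta_2$ satisfies $e(u)>\delta$ for some $u\le t$. Let $I$ be the largest subinterval of $[0,u]$ containing $u$ on which $e>\delta$. On $I$ we have
\[
\eta_1>a_2+\delta\ge a_1\qquad\text{and}\qquad\eta_2<c_1-\delta\le c_2 .
\]
Hence $\mu_1^+(I)=\mu_2^-(I)=0$, so the measure $de=\mu_1^+-\mu_1^--\mu_2^++\mu_2^-$ gives $I$ a mass $\le0$. But either $I=[0,u]$ and this mass is $e(u)>0$, or $I=(s,u]$ with $e(s)=\delta$ and the mass is $e(u)-\delta>0$. This contradiction and symmetry give \eqref{lip}. Taking equal barriers gives uniqueness.
\fproof

\subsection{Existence and uniqueness}

Conditions 1--3 below are those of \cite[Theorem 4.1]{HOS}, with $1/2$ in place of $1/4$.

\begin{theorem}\label{main}
Assume (S1)--(S3), and assume that there are constants $L$ and $0\le\kappa<1/2$ such that the following hold for all $t\in[0,T]$.
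\begin{enumerate}
\item For any two points $(x_i,y_i,\xi_i)\in\RB^3$,
\[
|\Delta b(t)|\vee|\Delta\sigma(t)|\le L(|\Delta x|+|\Delta y|+|\Delta\xi|).
\]
\item For any two triples $(X_i,Y_i,\xi_i)\in\CC^3$,
\begin{align*}
|\Delta l(t)|\vee|\Delta r(t)|&\le\kappa\sup_{s\le t}\big(|\Delta X(s)|+|\Delta\xi(s)|\big)\\
&\quad+L\int_0^t\sup_{s\le u}\big(|\Delta X(s)|+|\Delta Y(s)|+|\Delta\xi(s)|\big)\,du .
\end{align*}
\item $l(t,X,Y,\xi)<r(t,X,Y,\xi)$ for every $(X,Y,\xi)\in\CC^3$.
\end{enumerate}
Then \eqref{SP} has exactly one solution in $\BB$.
\end{theorem}

\dproof
For $(X,\xi)\in\BB$ the function $Y$ is continuous, by (S1) and dominated convergence. So by (S2) and condition 3 we may define, path by path,
\[
\eta=\Gamma(l-\psi,\,r-\psi),\qquad\Phi(X,\xi)=(\psi+\eta,\,\eta).
\]
This pair is continuous. It is adapted, because condition 2 and \eqref{lip} show that $l(t)$, $r(t)$ and $\eta(t)$ are continuous functions of their input paths restricted to $[0,t]$. By Lemma \ref{lem}, the solutions of \eqref{SP} are exactly the fixed points of $\Phi$.

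Take two elements of $\BB$ and put
\[
D(t)=\sup_{s\le t}\big(|\Delta X(s)|+|\Delta\xi(s)|\big),\qquad\rho(t)=\|D(t)\|_2 .
\]
Let $\bar D$ and $\bar\rho$ be the same quantities for their images under $\Phi$. Since $\bar D(t)\le|\Delta\psi|_t+2|\Delta\eta|_t$, inequality \eqref{lip} and condition 2 give
\begin{equation}\label{path}
\bar D(t)\le2\kappa D(t)+2L\int_0^t\big(D(s)+|\Delta Y|_s\big)\,ds+3|\Delta\psi|_t .
\end{equation}
By (S1), $|\Delta Y|_s\le L_F\rho(s)$. Hence $\|\Delta b(s)\|_2$ and $\|\Delta\sigma(s)\|_2$ are at most $M\rho(s)$, where $M=L(1+L_F)$. Taking $L^2$ norms in \eqref{path}, and using Doob's inequality and the It\^o isometry, we get
\begin{equation}\label{mean}
\bar\rho(t)\le2\kappa\rho(t)+5M\int_0^t\rho(s)\,ds+6M\Big(\int_0^t\rho(s)^2\,ds\Big)^{1/2}.
\end{equation}

For $(X,\xi)=(0,0)$ the barriers $l,r$ are deterministic, $|\psi|_T\in L^2(P)$ by (S3) and condition 1, and $|\eta|_T\le|\Gamma(l,r)|_T+|\psi|_T$ by \eqref{lip}. Thus $\Phi(0,0)\in\BB$, and then \eqref{mean} shows that $\Phi$ maps $\BB$ into itself.

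For $\beta>0$, the distance $N=\sup_{t\le T}e^{-\beta t}\rho(t)$ comes from an equivalent norm on $\BB$. Inserting $\rho(s)\le Ne^{\beta s}$ in \eqref{mean} gives
\[
\sup_{t\le T}e^{-\beta t}\bar\rho(t)\le\Big(2\kappa+\frac{5M}{\beta}+\frac{6M}{\sqrt{2\beta}}\Big)N .
\]
Since $2\kappa<1$, the map $\Phi$ is a contraction for large $\beta$, and so it has exactly one fixed point.
\fproof

\begin{remark}\rm
The iterates of $\Phi$ converge geometrically on all of $[0,T]$. Also, uniqueness holds among all continuous adapted solutions with $X(t)\in L^2(P)$ and $Y\in\CC$, because any such solution lies in $\BB$. To see this, apply \eqref{path} to the solution and to $(0,0)$. Then $\Delta Y$ is bounded, and $\bar D\ge D-R$ for some $R\in L^2(P)$, since $\Phi(0,0)\in\BB$. Move $2\kappa D$ to the left side and stop at $\tau_n=\inf\{t:D(t)\ge n\}\wedge T$. Doob's inequality gives
\[
E[D(t\wedge\tau_n)^2]\le C+C\int_0^tE[D(s)^2\,1_{\{s<\tau_n\}}]\,ds
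\]
with $C$ independent of $n$. The lemmas of Gronwall and Fatou yield $D(T)\in L^2(P)$.
\end{remark}

\section{The maximum principle for singular mean-field games}

\subsection{Statement of the problem}

Player $i=1,2$ chooses $w_i=(\xi_i,u_i)$ from a convex set $\AC^{(i)}$ of controls that are predictable for her own subfiltration. Here $\xi_i$ is nondecreasing and right-continuous, with $\xi_i(0^-)=0$. Write $w=(w_1,w_2)$, and similarly $\xi$ and $u$. All time integrals are over the closed interval $[0,T]$. With $Y(t)=F(X(t))$ and $X(0^-)=x_0$, the state and the payoffs are
\begin{align*}
dX(t)&=b(t,X,Y,w)\,dt+\sigma(t,X,Y,w)\,dB(t)+\lambda(t,X(t^-),u)\cdot d\xi(t),\\
J_i(w)&=E\Big[\int f_i(t,X,Y,w)\,dt+\int h_i(t,X(t^-),u)\cdot d\xi(t)+g_i(X(T),Y(T))\Big].
\end{align*}
The coefficients are $C^1$ in $(x,y,\xi,u)$, the maps $\lambda$ and $h_i$ take values in $\RB^2$, and $F$ is Fr\'echet differentiable.

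Fix a candidate $\hat w$, and let hats denote evaluation along it. Put
\[
H_{i,0}=f_i+b\,\hat p_i(t)+\sigma\hat q_i(t),\qquad K_i=\lambda\hat p_i(t)+h_i .
\]
The \emph{Hamiltonian} is the random measure
\[
H_i(X,w)(dt)=H_{i,0}(t,X(t),F(X(t)),w(t))\,dt+K_i(t,X(t^-),u(t))\cdot d\xi(t).
\]
The adjoint processes are assumed to solve
\begin{equation}\label{adj}
\begin{cases}
d\hat p_i=-dA_i+\hat q_i\,dB,\qquad\hat p_i(T)=\partial_x\hat g_i+E[\partial_y\hat g_i]\,\nabla_{\hat X(T)}F,\\[2pt]
dA_i=\big(\partial_x\hat H_{i,0}+E[\partial_y\hat H_{i,0}]\,\nabla_{\hat X(t)}F\big)\,dt+\partial_x\hat K_i\cdot d\hat\xi .
\end{cases}
\end{equation}
The mean-field terms, which are operator valued in \cite[(5.8)]{HOS}, are written here in scalar form. The term $\partial_x\hat K_i\cdot d\hat\xi$ is absent from that equation, although such terms occur in \cite{OS} and in \cite[Section 6.4]{HOS}. It vanishes when $\lambda$ and $h_i$ do not depend on $x$. In general it cannot be left out.

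\begin{example}\rm
Let $T=1$, $x_0=0$, $b=\sigma=f_i=g_i=0$, $\lambda=(1,0)$, $h_1=(0,x)$ and $h_2=0$. Take $\hat\xi_1=0$ and $\hat\xi_2(t)=t$. Without the last term of \eqref{adj} we get $\hat p_i=\hat q_i=0$. Then $H_1(X,w_1,\hat w_2)=X(t)\,dt$ is affine and free of $w_1$, and $H_2=0$. So every hypothesis of \cite[Theorem 5.1]{HOS} holds. Yet $J_1=E\int\xi_1(t)\,dt$, and the deviation $\xi_1(t)=t$ raises it from $0$ to $1/2$. Hence $\hat w$ is not a Nash equilibrium.
\end{example}

\subsection{A corrected sufficient maximum principle}

We assume that $|X|_T,|\hat p_i|_T\in L^2(P)$ and $\sigma,\hat q_i\in L^2(dt\times P)$ along admissible controls, and that each term integrated below is absolutely integrable. Condition (b) is the integrated form of the conditional maximum properties and variational inequalities of \cite{HOS}. The proof uses the classical concavity argument of Mangasarian (1966) \cite{M}, as does the one in \cite{HOS}.

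\begin{theorem}[Sufficient maximum principle]
Under these assumptions, suppose that for $i=1,2$, with the other player's control fixed at its candidate value:
\begin{itemize}
\item[(a)] The maps $(X,\xi_i,u_i)\mapsto H_i(X,\xi_i,u_i)$ and $X\mapsto g_i(X,F(X))$ are a.s.\ concave. For $H_i$ this refers to the order of measures and includes the dependence on $d\xi_i$.
\item[(b)] For every $(\xi_i,u_i)\in\AC^{(i)}$, neither $E\int H_i(\hat X,\xi_i,\hat u_i)$ nor $E\int H_i(\hat X,\hat\xi_i,u_i)$ exceeds $E\int\hat H_i$.
\end{itemize}
Then $\hat w$ is a Nash equilibrium.
\end{theorem}

\dproof
Let $w$ differ from $\hat w$ only in the control of player $i$, and let $X$ be its state. Put $\tilde X=X-\hat X$. The jump of $\hat p_i\tilde X$ at $t$ equals $\hat p_i(t)$ times the jump of $\tilde X$, plus $\tilde X(t^-)$ times the jump of $\hat p_i$. So the product rule gives
\[
E\Big[\hat p_i(T)\tilde X(T)+\int\tilde X(t^-)\,dA_i\Big]
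=E\int\Big\{\big(\hat p_i(b-\hat b)+\hat q_i(\sigma-\hat\sigma)\big)dt+\hat p_i(\lambda\cdot d\xi-\hat\lambda\cdot d\hat\xi)\Big\}.
\]
By the definition of $H_i$, this says that
\begin{equation}\label{id}
J_i(w)-J_i(\hat w)=E\int\big\{H_i(X,w)-\hat H_i-\tilde X(t^-)\,dA_i\big\}
+E\big[g_i-\hat g_i-\hat p_i(T)\tilde X(T)\big].
\end{equation}
The last expectation is $\le0$, by (a) and the terminal condition in \eqref{adj}.

For $\theta\in[0,1]^3$, let $\phi(\theta)$ be the density of
\[
H_i\big(\hat X+\theta_1\tilde X,\ \hat\xi_i+\theta_2(\xi_i-\hat\xi_i),\ \hat u_i+\theta_3(u_i-\hat u_i)\big)
\]
with respect to $dm=dt+d\xi_i+d\hat\xi_1+d\hat\xi_2$. Almost everywhere, $\phi$ is differentiable and concave (apply (a) at rational points and use continuity). Hence
\[
\phi(1,1,1)-\phi(0)\le\partial_1\phi(0)+\partial_2\phi(0)+\partial_3\phi(0).
\]
By Fubini's theorem, $E\int\partial_1\phi(0)\,dm=E\int\tilde X(t^-)\,dA_i$. For $k=2,3$, the difference quotients of $\phi$ at $0$ in the $k$th variable have integrals $\le0$ by (b), and they increase to $\partial_k\phi(0)$ as the step decreases to $0$. So $E\int\partial_k\phi(0)\,dm\le0$ by monotone convergence. Thus the first expectation in \eqref{id} is also $\le0$.
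\fproof

\begin{remark}\rm
We do not reprove the necessary condition \cite[Theorem 3.2]{HOS}, which also needs amending. Take one player, $T=1/2$, $f=\xi$, $h=-1/2$ and all other coefficients zero. Then $J(\xi)=E\int_0^T(\xi(t)-\xi(T))\,dt\le0$, so $\hat\xi=0$ is optimal. But $\partial_\xi f+\lambda\hat p+h=1/2$, whereas that theorem requires its conditional expectation to be $\le0$.
\end{remark}

\section{Applications}

\subsection{Return to the moving band}

For \eqref{ex1}--\eqref{ex1b} we have $F(X)=E[X]$, and all hypotheses of Theorem \ref{main} hold when $\kappa<1/2$. So in this range the harvesting rule defines exactly one strategy.

Now let $\kappa=1/2$ and $x_0=b_0=\sigma_0=0$. Then $X=\xi$ and $l(t)=\gamma t+X(t)$. If $\gamma>0$, the constraint $l\le X$ fails for $t>0$, and there is no solution. If $\gamma=0$, the stock is always at the lower barrier, and $X(t)=\xi(t)=\alpha t$ is a solution for every $\alpha\ge0$. Thus the bound $\kappa<1/2$ in Theorem \ref{main} is sharp, both for existence and for uniqueness.

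\subsection{Return to quadratic growth}

In \eqref{ex2} the operator $F(X)=(E[X])^2$ is Fr\'echet differentiable. Assumptions (S2) and (S3) hold, and so do conditions 1--3, with $\kappa=0$ and $L=1$. Since $l-\psi=-1$ and $r-\psi=1$, any solution has $\xi=\Gamma(-1,1)=0$. Then $X$ is deterministic and satisfies $X'=X^2$, $X(0)=1$, so it explodes at time $1$. Hence there is no solution when $T\ge1$, and differentiability of $F$ cannot replace (S1).

\begin{thebibliography}{99}

\bibitem{B} A. Bielecki: Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires. Bull. Acad. Polon. Sci. Cl. III 4 (1956), 261--264.

\bibitem{BKR} K. Burdzy, W. Kang and K. Ramanan: The Skorokhod problem in a time-dependent interval. Stochastic Process. Appl. 119 (2009), 428--452.

\bibitem{FS} A. Falkowski and L. S\l omi\'nski: Sweeping processes with stochastic perturbations generated by a fractional Brownian motion. arXiv:1505.01315 (2015).

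\bibitem{HOS} Y. Hu, B. \O ksendal and A. Sulem: Singular mean-field control games with applications to optimal harvesting and investment problems. arXiv:1406.1863 (June 2014). Journal version: Singular mean-field control games. Stoch. Anal. Appl. 35 (2017), 823--851.

\bibitem{KP} M. A. Krasnosel'skii and A. V. Pokrovskii: Systems with Hysteresis. Springer, 1989.

\bibitem{KM} M. Kunze and M. D. P. Monteiro Marques: On parabolic quasi-variational inequalities and state-dependent sweeping processes. Topol. Methods Nonlinear Anal. 12 (1998), 179--191.

\bibitem{M} O. L. Mangasarian: Sufficient conditions for the optimal control of nonlinear systems. SIAM J. Control 4 (1966), 139--152.

\bibitem{OS} B. \O ksendal and A. Sulem: Singular stochastic control and optimal stopping with partial information of It\^o--L\'evy processes. SIAM J. Control Optim. 50 (2012), 2254--2287.

\bibitem{S} A. V. Skorohod: Stochastic equations for diffusion processes in a bounded region. Theory Probab. Appl. 6 (1961), 264--274.

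\bibitem{SW} L. S\l omi\'nski and T. Wojciechowski: Stochastic differential equations with jump reflection at time-dependent barriers. Stochastic Process. Appl. 120 (2010), 1701--1721.

\end{thebibliography}

\end{document}
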